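# Superquadratic Convergence and Its Limits for a Predictor-Corrector Algorithm in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the large-step predictor-corrector algorithm of Ye, Tapia and Zhang can be improved by changing the barrier, while keeping two linear systems per iteration. We study a dual form of the algorithm, with exact barrier derivatives, on polytopes in $\mathbf R^m$. If the optimal solution is unique, the $\ell_q$ Lewis weight barrier ($q\ge2$) gives Q-order exactly $q+1$. Under the same assumption, the entropic barrier combines $O(\sqrt mL)$-iteration complexity with a local phase of only $\log^*(1/\epsilon)+O(1)$ iterations. Without uniqueness these barriers give quadratic convergence, and a triangle shows that they guarantee no more.

We then show that this obstruction is general. On one unbounded problem in four variables, no affinely covariant, inclusion-monotone self-concordant barrier admits a one-step estimate of order above $5/2$ that is uniform over a neighborhood of the central path. This holds for every combination of the predictor and corrector directions. If the higher derivatives of the barrier are all bounded in the local norm, the limit is $2$, and it is attained.

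**Key words:** Linear programming, self-concordant barriers, order of convergence, lower bounds

**Abbreviated title:** Superquadratic convergence and its limits

## 1. Introduction

We work with a linear program in dual form (LD):

$$\begin{aligned}&\max\;\; b^Ty\\ &\text{s.t.}\quad s(y)=c-A^Ty\ge0,\end{aligned}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$ and nonzero columns $a_j$, and $b\ne0$. The feasible set $P$ has nonempty interior and, except in Section 4, is bounded. The gap $\Gamma(y)$ is the optimal value minus $b^Ty$, and $L$ denotes the logarithm of the required gap reduction.

Ye, Tapia and Zhang [19] showed that a large-step version of the Mizuno-Todd-Ye algorithm [9] has $O(\sqrt nL)$-iteration complexity together with fast local convergence. The rate is superlinear if the iterates converge and quadratic for nondegenerate problems. Ye et al. [18] and Mehrotra [8] then proved quadratic convergence for all problems. Higher orders have been obtained by solving more linear systems per iteration (Wright and Zhang [16], Stoer et al. [13]). Finite termination has been obtained by adding projection or layered least squares steps (Ye [17], Vavasis and Ye [15]).

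Meanwhile, new barriers have replaced $\sqrt n$ by $\sqrt m$, or nearly so, in the complexity bound [1],[2],[5],[6],[11]. The question of [19] therefore returns: which local rates are compatible with the best complexity bound, if an iteration is still one predictor step and one corrector step? We prove the following. Every local rate in the table comes with a matching lower bound.

| Barrier | Iterations | Unique optimal solution | Worst problem |
|---|---|---|---|
| universal | $O(\sqrt mL)$ | order $2$ | order $2$ |
| Lewis weight, $q\ge2$ | $O(v_q\sqrt mL)$ | order $q+1$ | order $2$ |
| entropic | $O(\sqrt mL)$ | $\Gamma_{k+1}=\exp(-\Theta(1/\Gamma_k))$ | order $2$ |

Here $v_q=O(\log^{5/2}n)$ when $q=\Theta(\log n)$. Thus, when the solution is unique, the quadratic rate of [19] can be improved beyond every finite order. Section 4 shows that this is impossible for general problems, in the sense of uniform one-step estimates, for every barrier that satisfies two geometric axioms.

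The closest earlier work is that of Nesterov and Tunçel [12]. We use their predictor direction, and their observation that it is exact for a logarithmically homogeneous barrier on the tangent cone. They prove superlinear convergence for barriers with negative curvature, under assumptions that include a sharp optimum. Cominetti and San Martín [3] showed that the exponential penalty trajectory approaches a ray exponentially fast, a phenomenon related to Theorem 2. We know of no earlier determination of the local rates in the table, and of no earlier bound on the local order that covers such a class of barriers.

## 2. The Predictor-Corrector Algorithm

Let $F$ be a $\nu$-self-concordant barrier for $P$, with gradient $g$ and Hessian $H$. Write $\|h\|_y=(h^TH(y)h)^{1/2}$, and let $\|\cdot\|_y^*$ be the dual norm. Thus $|\nabla^3F(y)[h,h,h]|\le2\|h\|_y^3$ and $\|g(y)\|_y^*\le\sqrt\nu$, with $\nu\ge1$. For interior points $y$ and $\mu>0$, define

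$$\delta(y,\mu)=\|g(y)-b/\mu\|_y^*,\qquad \mathcal N(\alpha)=\{(y,\mu):\delta(y,\mu)\le\alpha\}.$$

We use the following standard facts [10, Chapter 4]. If $\rho=\|h\|_y<1$, then $y+h$ is interior, the local norms at $y$ and $y+h$ agree within a factor $1/(1-\rho)$, and

$$\|g(y+h)-g(y)-H(y)h\|_y^*\le\frac{\rho^2}{1-\rho}.\tag{1}$$

Consequently,

$$\delta(y+h,\mu)\le\frac1{1-\rho}\Big(\delta(y,\mu)+\frac\rho{1-\rho}\Big).\tag{2}$$

If $\delta=\delta(y,\mu)\le1/6$, then $\Gamma(y)\le2\nu\mu$, and the minimizer of $F(y)-b^Ty/\mu$ is within $\delta/(1-\delta)$ of $y$ in the norm at $y$. Moreover, a Newton step for that function reduces $\delta$ to at most $\delta^2/(1-\delta)^2\le1/25$.

The predictor and corrector directions are

$$d=H^{-1}g,\qquad d'=H^{-1}(b/\mu-g).$$

For the logarithmic barrier at a central point, $d$ is the dual predictor direction of [19].

**Algorithm (Large-step predictor-corrector with barrier $F$)**

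Given $(y_k,\mu_k)\in\mathcal N(1/25)$, let $\theta_k\le1$ be the largest number such that

$$(y_k+\theta d,\,(1-\theta)\mu_k)\in\mathcal N(1/6)\quad\text{for all}\quad 0\le\theta<\theta_k.$$

If $\theta_k=1$, stop, since $y_k+d$ is optimal. Otherwise set $\mu_{k+1}=(1-\theta_k)\mu_k$, and obtain $y_{k+1}$ by one full corrector step from $(y_k+\theta_kd,\mu_{k+1})$.

The new pair again lies in $\mathcal N(1/25)$. We write $\Gamma_k=\Gamma(y_k)$.

**Lemma 1.** At every iteration, $\theta_k\ge1/(6\sqrt\nu)$.

**Proof.** Let $\theta\le1/(6\sqrt\nu)$, so that $\|\theta d\|_y\le1/6$. We have

$$g(y+\theta d)-\frac b{(1-\theta)\mu}=\big[g(y+\theta d)-(1+\theta)g\big]-\frac{\theta^2g}{1-\theta}+\frac{g-b/\mu}{1-\theta}.$$

By (1), the dual norm of this vector at $y+\theta d$ is at most $(\frac65)^2(\frac1{36}+\frac1{36}+\frac1{25})<\frac16$. ∎

We consider three barriers.

The *universal barrier* [11] is $F(y)=\log\operatorname{vol}(P-y)^\circ$, where the circle denotes the polar set. It has $\nu=m$ [6].

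The *entropic barrier* [1] is the convex conjugate of $f(p)=\log\int_Pe^{p^Ty}dy$. It also has $\nu=m$ [2].

The *Lewis weight barrier*, for $q\ge2$, is

$$F(y)=v_q^2\min_{M\succ0}\Big\{\frac1q\sum_j\Big(\frac{a_j^TMa_j}{s_j(y)^2}\Big)^{q/2}-\frac12\log\det M\Big\},\tag{3}$$

where $v_q=(q+2)^{3/2}n^{1/(q+2)}+4q^{5/2}$. The optimality condition says that the terms of the sum are the $\ell_q$ Lewis weights of the vectors $a_j/s_j$. Hence (3) is, up to an additive constant, the scaled barrier of Lee and Sidford, for which $\nu=mv_q^2$ [5, Section 5]. For $q=2$ it is a multiple of Vaidya's volumetric barrier [14], again up to a constant.

Put $\kappa=v_q^2$ for (3), and $\kappa=1$ for the other two barriers.

Lemma 1 gives only a linear rate. To do better we magnify $P$ near its optimal face $Q$, which has codimension $\ell\ge1$. Choose affine coordinates in $\mathbf R^{m-\ell}\times\mathbf R^\ell$ so that $Q$ lies in the first factor and has the origin in its relative interior. This changes each barrier only by a constant.

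Let $J$ index the constraints that are tight on all of $Q$, and split $a_j=(a_j',a_j'')$. Then $a_j'=0$ and $c_j=0$ for $j\in J$, while $c_j>0$ for $j\notin J$. Also $b=(0,b'')$, and $b''^Tz<0$ at all nonzero points of the cone

$$K=\{z:a_j''^Tz\le0,\ j\in J\}.$$

We use the scaled variable $w=(u,z)$ given by $y=(u,\mu z)$, and set

$$F_\mu(u,z)=F(u,\mu z)+\kappa\ell\log\mu.$$

One problem will serve repeatedly as an example:

$$\max\ -y_2\quad\text{over the triangle}\quad T=\{y:y_2\ge0,\ |y_1|\le1-y_2\}.\tag{4}$$

**Lemma 2.** The following expansions hold as $\mu\to0$, with all derivatives, uniformly on compact subsets of the interior of $Q\times K$.

(a) For each of the three barriers, $F_\mu=F_0+O(\mu)$, where $F_0=G(u)+\Phi(z)$ and $\Phi(\lambda z)=\Phi(z)-\kappa\ell\log\lambda$.

(b) Suppose $Q$ is a point. Let $\xi=1$ for the universal barrier and $\xi=q$ for (3). Then $F_\mu=F_0+\mu^\xi R+o(\mu^\xi)$, where $R$ is positive and homogeneous of degree $\xi$.

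(c) On problem (4), each of the three barriers satisfies, for some $\kappa'\ge1$,

$$F_\mu=G(u)-\kappa\log z+\mu z\,(\kappa'+uG'(u))+O(\mu^2).$$

**Proof.** *Universal barrier.* Refine the normal fan of $P$ to a simplicial fan without adding rays. Its maximal cones correspond to index sets $I$ of size $m$, and they triangulate the polar. Hence

$$e^{F_\mu(u,z)}=\frac1{m!}\sum_I\frac{|\det A_I|\;\mu^{\ell-|I\cap J|}}{\prod_{j\in I\cap J}(-a_j''^Tz)\ \prod_{j\in I\setminus J}s_j(u,\mu z)}.$$

Since $|I\cap J|\le\ell$, this expression is smooth at $\mu=0$.

In scaled coordinates the polar converges to the convex hull of $(Q-u)^\circ\times\{0\}$ and $\{0\}\times(K-z)^\circ$. This set has volume $\operatorname{vol}(Q-u)^\circ\operatorname{vol}(K-z)^\circ/\binom m\ell$, which gives (a).

If $Q$ is a point, the terms with $I\subset J$ do not depend on $\mu$. The first-order term comes from the sets with $|I\cap J|=m-1$, and each contributes positively. Such a set exists: take a maximal cone across a boundary facet of the normal cone at $Q$. This gives (b).

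On the triangle, up to a constant,

$$F_\mu=-\log z+\gamma(1-\mu z-u,\,1-\mu z+u),\qquad\gamma(s_1,s_2)=-\log s_1s_2.$$

Whenever $\gamma(\lambda s)=\gamma(s)-\kappa'\log\lambda$, setting $G(u)=\gamma(1-u,1+u)$ gives

$$\gamma(1-\mu z-u,\,1-\mu z+u)=G\Big(\frac u{1-\mu z}\Big)-\kappa'\log(1-\mu z).\tag{5}$$

This yields (c) with $\kappa'=2$.

*Lewis weight barrier.* In (3), replace $M$ by $\operatorname{diag}(I,\mu I)\,M\operatorname{diag}(I,\mu I)$. The determinant then cancels the term $\kappa\ell\log\mu$, and the summands with $j\in J$ become independent of $\mu$. In the other summands, $a_j$ is replaced by $(a_j',\mu a_j'')$. Those with $a_j'\ne0$ are smooth at $\mu=0$. Those with $a_j'=0$ equal $t=\mu^q$ times a smooth function, and we treat $t$ as an independent parameter.

At $\mu=t=0$ the remaining vectors span $\mathbf R^m$. The minimum therefore exists, and the Hessian in $M$ is positive definite. By the implicit function theorem, the minimum is smooth in $(u,z,\mu,t)$.

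At $\mu=t=0$ the objective is unchanged when the off-diagonal blocks of $M$ change sign. The minimizer $M_0$ is thus block diagonal, and the minimum splits as in (a).

If $Q$ is a point, the minimum is independent of $\mu$ when $t=0$. Its derivative in $t$ at $\mu=t=0$ is

$$R(z)=\frac\kappa q\sum_{j\notin J}\big(a_j^TM_0(z)a_j/c_j^2\big)^{q/2}>0.$$

Since $M_0(\lambda z)=\lambda^2M_0(z)$, this proves (b).

On the triangle, $t$ does not occur. Because $M_0$ is diagonal, only the slacks contribute to the first derivative in $\mu$. Thus (c) follows from (5), with $\gamma(s)=(\kappa/q)\log(s_1^{-q}+s_2^{-q})$ and $\kappa'=\kappa$.

*Entropic barrier.* Here $F_\mu$ is the conjugate of $f_\mu(p)=\log\int_{P_\mu}e^{p^Tw}dw$, where $P_\mu$ is the scaled polytope. For $z\in K$, the section of $P_\mu$ at $z$ differs from $Q$ by a set of volume $O(\mu\|z\|)$. Indeed, the sections are uniformly bounded, and each constraint with $j\notin J$ is shifted by $O(\mu\|z\|)$. (If $Q$ is a point, we use counting measure.)

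It follows that $f_\mu=f_0+O(\mu)$, with all derivatives, on compact subsets of the open domain of $f_0(p)=\log\int_{Q\times K}e^{p^Tw}dw$. The map $\nabla f_0$ is a diffeomorphism onto the interior of $Q\times K$. The inverse function theorem therefore transfers the expansion to the conjugates. The integral over $Q\times K$ factors, and its second factor is homogeneous of degree $-\ell$. This proves (a).

On the triangle, direct integration gives

$$f_\mu(p,-\tau)=\log\frac{2\sinh p}p-\log\tau-\mu\,\frac{p\coth p}\tau+O(\mu^2).$$

The first-order term of the conjugate is thus $\mu\,p\coth p/\tau$, evaluated at $p=G'(u)$ and $\tau=1/z$. Since $u=\coth p-1/p$, we obtain (c) with $\kappa'=1$. ∎

Let $(d_u,d_z)=(\nabla^2F_\mu)^{-1}\nabla F_\mu$ be the predictor direction in scaled coordinates, and put

$$r=z+d_z.$$

This vector measures how far a full predictor step misses the affine hull of $Q$. Below, $\asymp$ denotes equality up to positive factors that may depend on the problem and the barrier.

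**Lemma 3.** Suppose that the expansion in Lemma 2(a) holds. Then, uniformly over $(y,\mu)\in\mathcal N(1/25)$ with $\mu$ sufficiently small, the step length $\theta$ of the Algorithm satisfies

$$1-\theta\asymp\|r\|.$$

Moreover, $\|r\|=O(\mu)$, $\Gamma(y)\asymp\mu$, and $w$ stays in a compact subset of the interior of $Q\times K$.

**Proof.** The self-concordance inequality passes to the limit. So do the inequalities $\|h\|_y\ge|a_j^Th|/s_j(y)$, written in scaled coordinates. Hence $F_0$ is self-concordant, has a positive definite Hessian, and tends to infinity at the boundary of $Q\times K$. The function $F_0(w)-b^Tw$ is coercive, and we let $w^*$ be its minimizer.

Let $\delta_\mu(w)$ be the dual local norm of $\nabla F_\mu(w)-b$. For $\mu>0$ it equals $\delta(y,\mu)$, and $\delta_\mu\to\delta_0$ uniformly on compact sets. Since $\delta_\mu(w^*)\to0$, the scaled central point tends to $w^*$.

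Any $w$ with $\delta_\mu(w)\le1/6$ is within $1/4$ of the central point, in the norm at that point. For small $\mu$, it therefore lies in the closed ellipsoid $\mathcal E$ of radius $1/2$ about $w^*$ in the local norm of $F_0$. This gives $\Gamma(y)=-\mu b''^Tz\asymp\mu$. Homogeneity gives $\nabla^2\Phi(z)z=-\nabla\Phi(z)$, and hence $r=O(\mu)$.

A trial point with step length $\vartheta$, scaled by its own parameter $(1-\vartheta)\mu$, is

$$w(\vartheta)=\Big(u+\vartheta d_u,\ z+\frac\vartheta{1-\vartheta}\,r\Big).$$

If this step is admissible, then $w(\vartheta)\in\mathcal E$. Hence $\vartheta\|r\|/(1-\vartheta)\le C$ for a constant $C$.

Conversely, for small $\mu$ we have $\delta_0(w)\le1/20$ and $d_u=(\nabla^2G)^{-1}\nabla G+O(\mu)$. The local norm of $(\nabla^2G)^{-1}\nabla G$ is at most $\delta_0(w)$, because $b$ has no $u$-component. Applying (2) to $F_0$ gives

$$\delta_0(u+\vartheta d_u,\,z)\le1/8\quad\text{for all}\quad0\le\vartheta\le1.$$

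These points lie in $\mathcal E$. By uniform continuity and uniform convergence near $\mathcal E$, there is a constant $c_0>0$ such that $\vartheta\|r\|/(1-\vartheta)\le c_0$ implies $\delta_{(1-\vartheta)\mu}(w(\vartheta))<1/6$.

Thus $\theta=1$ if $r=0$. Otherwise $c_0\le\theta\|r\|/(1-\theta)\le C$, which gives $1-\theta\asymp\|r\|$. ∎

## 3. Exact Rates of Convergence

By Lemma 3, the local rate is determined by the size of $r$.

**Theorem 1.** Let $P$ be bounded, and run the Algorithm with the universal, entropic or Lewis weight barrier.

(i) It reaches $\Gamma_k\le\epsilon$ in $O(\sqrt\nu\log(2+\nu\mu_0/\epsilon))$ iterations.

(ii) Either it terminates, or $\Gamma_{k+1}=O(\Gamma_k^2)$.

(iii) On problem (4), $\Gamma_{k+1}\asymp\Gamma_k^2$ for large $k$, from every starting pair in $\mathcal N(1/25)$.

Suppose in addition that (LD) has a unique optimal solution, which may be a degenerate vertex. Then, for large $k$,

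(iv) $\Gamma_{k+1}\asymp\Gamma_k^2$ for the universal barrier;

(v) $\Gamma_{k+1}\asymp\Gamma_k^{q+1}$ for the Lewis weight barrier. In particular, the volumetric barrier gives exactly cubic convergence.

**Proof.** Part (i) follows from Lemma 1, and (ii) from Lemma 3.

For (iii), put $\psi(u)=\kappa'+uG'(u)$. By Lemma 2(c), $d_u=G'/G''+O(\mu)$. The second row of the system defining $d$ is

$$\mu\psi'd_u+\frac\kappa{z^2}d_z=-\frac\kappa z+\mu\psi+O(\mu^2).$$

Since $\psi'=G'+uG''$, we obtain

$$r=\frac{\mu z^2}\kappa\Big(\kappa'-\frac{G'^2}{G''}\Big)+O(\mu^2).$$

Here $\kappa'\ge1$ and $G'^2/G''\le\delta_0(w)^2\le1/400$. Thus $r\asymp\mu$.

For (iv) and (v), Euler's identity gives $\nabla R+\nabla^2R\,z=\xi\nabla R$. By Lemma 2(b),

$$\nabla^2F_\mu\,r=\nabla F_\mu+\nabla^2F_\mu\,z=\xi\mu^\xi\nabla R+o(\mu^\xi).$$

On $\mathcal E$, the quantity $z^T\nabla R=\xi R$ is bounded away from zero. Hence $\|r\|\asymp\mu^\xi$, and Lemma 3 completes the proof. ∎

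For the entropic barrier, the convergence is faster than any finite order, and its onset can be bounded explicitly. Let $\log^*x$ be the number of times the natural logarithm must be applied to $x$ to reach a value at most $1$. We use the standard bound [7]

$$\mathbf E|Y-\mathbf EY|^i\le C_i(\operatorname{Var}Y)^{i/2}\tag{6}$$

for real log-concave random variables $Y$, where $C_i$ depends only on $i$.

**Theorem 2.** Let $P$ be bounded, and let (LD) have a unique optimal solution. Let $\Delta>0$ be the smallest gap at a nonoptimal vertex. There is an absolute constant $C_0$ such that the Algorithm with the entropic barrier has the following properties.

(i) If $\mu_k\le\Delta/(C_0m)$, then $\mu_{k+1}\le\mu_k\exp(-\Delta/(10\mu_k))$.

(ii) For all sufficiently large $k$, $\mu_{k+1}\ge\mu_k\exp(-2\Delta/\mu_k)$.

(iii) With an absolute implied constant, the number of iterations needed for $\Gamma_k\le\epsilon$ is at most

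$$O\big(\sqrt m\log(2+m\mu_0/\Delta)\big)+\log^*(\Delta/\epsilon).$$

(iv) For a fixed problem and a fixed starting pair with $\mu_0$ sufficiently small, this number is $\log^*(1/\epsilon)+O(1)$ as $\epsilon\to0$.

Here, as in Theorem 1, a statement about large $k$ refers to a run that has not stopped earlier. The lower bounds exclude stopping once $\mu_k$ is small.

**Proof.** The optimal vertex is the origin, and $K$ is the tangent cone there. Every edge at the origin ends at a vertex with gap at least $\Delta$. Hence

$$\{y\in K:-b^Ty\le\Delta\}\subset P\subset K.\tag{7}$$

Let $f_K(p)=\log\int_Ke^{p^Ty}dy$, and let $\pi_p$ be the probability measure on $K$ with density proportional to $e^{p^Ty}$. Its mean is $\nabla f_K(p)$, and its covariance is $\Sigma(p)=\nabla^2f_K(p)$. Conditioning $\pi_p$ on $P$ changes these to $\nabla f(p)$ and $\nabla^2f(p)$. Write $|h|_p=(h^T\Sigma(p)^{-1}h)^{1/2}$. Homogeneity gives

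$$\begin{gathered}\nabla f_K(p)+\Sigma(p)p=0,\qquad p^T\Sigma(p)p=m,\\ \nabla f_K(p/\sigma)=\sigma\nabla f_K(p),\qquad\Sigma(p/\sigma)=\sigma^2\Sigma(p).\end{gathered}\tag{8}$$

It also shows that $X=-p^Ty$ has the gamma distribution with shape $m$ and scale $1$ under $\pi_p$.

Fix $(y,\mu)\in\mathcal N(1/25)$ with $D=\Delta/\mu\ge C_0m$. Put $\bar p=b/\mu$ and

$$B=\{p:(p-\bar p)^T\Sigma(\bar p)(p-\bar p)\le1/4\}.$$

Up to a constant, $f_K$ is the universal barrier of the polar cone of $K$ [4], so it is self-concordant. The ellipsoid obtained by doubling $B$ about $\bar p$ therefore lies in that cone. It follows that

$$-\tfrac12\bar p^Th\le-p^Th\le-\tfrac32\bar p^Th\qquad(p\in B,\ h\in K).\tag{9}$$

In the proof of (i), all implied constants are absolute. Let $p\in B/\sigma$ with $0<\sigma\le1$. By (7) and (9), $X\ge D/2$ on $K\setminus P$. Since $\mathbf Ee^{X/2}=2^m$,

$$\pi_p(K\setminus P)\le\eta^2,\qquad\text{where}\quad\eta=2^{m/2}e^{-D/8}.$$

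We can make $\sqrt m\,\eta$ as small as we wish by enlarging $C_0$.

Let $Y$ be any affine function with mean $0$ and variance $1$ under $\pi_p$. By the Cauchy-Schwarz inequality and (6), the integrals of $|Y|$ and $Y^2$ over $K\setminus P$ are $O(\eta)$. Hence

$$\begin{gathered}|\nabla f(p)-\nabla f_K(p)|_p=O(\eta),\\ (1-O(\eta))\Sigma(p)\preceq\nabla^2f(p)\preceq(1+O(\eta))\Sigma(p).\end{gathered}\tag{10}$$

Now take $p=g(y)$, so that $y=\nabla f(p)$ and $H(y)^{-1}=\nabla^2f(p)$. The distance from $p$ to $\bar p$ in the norm of $\nabla^2f(p)$ is at most $1/25$. The function $f$ is self-concordant, being conjugate to $F$. Together with (10) at $\bar p$, this shows that $p\in B$. By (8) and (10),

$$|y+d|_p=|\nabla f(p)+\nabla^2f(p)p|_p=O(\sqrt m\,\eta).$$

For a trial step $\theta=1-\sigma$, compare $y+\theta d=\sigma y+\theta(y+d)$ with $y'=\nabla f(p/\sigma)$. Applying (8) and (10) at both $p$ and $p/\sigma$ gives

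$$\delta(y',\sigma\mu)\le\frac{1+O(\eta)}{25},\qquad\|y+\theta d-y'\|_{y'}=O\Big(\frac{\sqrt m\,\eta}\sigma\Big).$$

By (2), the trial pair lies in $\mathcal N(1/6)$ whenever $\sigma$ exceeds a suitable absolute multiple of $\sqrt m\,\eta$. Thus $1-\theta_k=O(\sqrt m\,2^{m/2}e^{-D/8})$. This is at most $e^{-D/10}$ when $C_0$ is large, which proves (i).

For (ii), let the subscript $P$ denote conditioning of $\pi_p$ on $P$. Since $\mathbf EX=\mathbf E(X-m)^2=m$,

$$\begin{aligned}-p^T(y+d)&=\mathbf E_PX-\operatorname{Var}_PX\\&\ge\mathbf E_P[X-(X-m)^2]\\&=\frac1{\pi_p(P)}\int_{K\setminus P}[(X-m)^2-X]\,d\pi_p.\end{aligned}$$

For large $D$ the integrand is at least $1$, so the right side is at least $\pi_p(K\setminus P)$.

Let $v$ be a vertex with gap $\Delta$. For $\lambda>1$ we have $\lambda v\in K\setminus P$. Hence $K\setminus P$ contains a fixed ball on which $-b^Ty\le1.1\Delta$. By (9), the density of $\pi_p$ on this ball is at least $e^{-1.65D}$ for small $\mu$, because its normalizing integral tends to zero.

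On the other hand, $y+d=\mu r$, and $\mu p=\nabla F_\mu(w)$ is bounded. Thus $|p^T(y+d)|=O(\|r\|)$. Lemma 3 now gives $1-\theta_k\ge e^{-2D}$ for small $\mu$, which proves (ii).

By Lemma 1, the hypothesis of (i) holds after $O(\sqrt m\log(2+m\mu_0/\Delta))$ iterations. Put $x_k=\Delta/(10\mu_k)$, and take $C_0\ge10$. From then on, $x_k\ge m$ and $x_{k+1}\ge x_ke^{x_k}$. Therefore $x_{k+1}\ge e^{x_k}$ and $\Gamma_{k+1}\le2m\mu_{k+1}\le\Delta e^{-x_k}$, which gives (iii).

Finally, (ii) implies $22x_{k+1}\le e^{22x_k}$ for large $k$. Since $\Gamma_k\asymp1/x_k$, this supplies the lower bound in (iv). ∎

## 4. A Lower Bound for General Problems

Theorem 1(iii) leaves open whether another barrier could extend the fast rates to problems with many optimal solutions. We now rule this out for a whole class of barriers.

An *intrinsic rule* in $\mathbf R^m$ assigns a self-concordant barrier $F_P$ to every polyhedron $P$ that has interior points and contains no line, subject to two axioms.

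- *Monotonicity.* If $P\subset P'$, then $F_P\ge F_{P'}$ on the interior of $P$.
- *Affine covariance.* There is a constant $\kappa$ such that $F_{\mathcal LP}(\mathcal Ly)=F_P(y)-\kappa\log|\det\mathcal L|$ for all invertible affine maps $\mathcal L$.

The formulas for the universal and entropic barriers define intrinsic rules with $\kappa=1$. Their self-concordance on unbounded polyhedra follows by exhaustion with polytopes. Sums of intrinsic rules are intrinsic. We impose no bound on the barrier parameter.

For $N\ge3$, call a barrier *$N$-regular* if it is $C^N$ and, for some constant $C$,

$$|\nabla^iF(y)[h,\dots,h]|\le C\|h\|_y^i\qquad(3\le i\le N).$$

Every self-concordant barrier is $3$-regular. These bounds are preserved by conjugation, with a different constant. Indeed, in coordinates with $H(y)=I$, the derivatives of $g^{-1}$ at $g(y)$ are fixed polynomials in the derivatives of $g$ at $y$. The derivatives of $f$ are cumulants, so (6) shows that the entropic barrier is $N$-regular for every $N$.

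Our example has variables $y=(u,z,t_1,t_2)$, which in this section are not scaled:

$$\max\ -(z+t_1+t_2)\quad\text{over}\quad\Pi=T\times\mathbf R_+^2.\tag{11}$$

Its optimal set is a segment. Both (11) and its dual are strictly feasible, as [19] requires.

**Theorem 3.** Let $F_\Pi$ be given by an intrinsic rule in $\mathbf R^4$, and suppose that it is $N$-regular. Let

$$\omega>2+\frac1{N-1},\qquad0<\alpha\le\frac16,\qquad C>0.$$

(i) For problem (11) there are pairs $(y,\mu)\in\mathcal N(\alpha)$, with $\mu$ arbitrarily small, such that every feasible point $y+\theta d+\theta'd'$ with $\theta,\theta'\in\mathbf R$ has gap greater than $C\mu^\omega$.

(ii) Consequently, an estimate $\Gamma(y+\theta d+\theta'd')=O(\Gamma(y)^{\omega'})$ for feasible steps can hold uniformly on $\mathcal N(\alpha)$ as $\mu\to0$ only if $\omega'\le5/2$. If $F_\Pi$ is $N$-regular for every $N$, it can hold only if $\omega'\le2$.

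(iii) The entropic barrier attains $\omega'=2$ on $\mathcal N(1/25)$.

**Proof.** We begin with the consequences of the axioms. Scaling $t_1$ or $t_2$ preserves $\Pi$, and so does reflecting $u$. Hence

$$F_\Pi=F(u,z)-\kappa\log t_1t_2,$$

where $\kappa>0$ and $F$ is an $N$-regular self-concordant barrier for $T$ that is even in $u$.

Similarly, the barrier of $[-1,1]\times\mathbf R_+^3$ has the form $G(u)-\kappa\log zt_1t_2$, with $G$ bounded below. This set contains $\Pi$, so

$$F(u,z)\ge-\kappa\log z-O(1).\tag{12}$$

For $0<\lambda<1$, the two maps $(u,z)\mapsto(u\pm(1-\lambda)z,\lambda z)$ send $T$ into itself and have determinant $\lambda$. The axioms therefore give

$$F(u\pm(1-\lambda)z,\lambda z)+\kappa\log\lambda\le F(u,z).$$

Differentiating at $\lambda=1$ yields $z(|F_u|-F_z)\le\kappa$.

Since $T$ is bounded, $\nabla F$ maps its interior diffeomorphically onto $\mathbf R^2$. Use the coordinates $(p,\tau)$ defined by $\nabla F=(p,-\tau)$, and let

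$$\varphi(p,\tau)=\max_{u,z}\{pu-\tau z-F(u,z)\}.$$

Then $z=-\varphi_\tau$, and $\varphi$ is even in $p$. For $\tau>0$, the last inequality and (12) give

$$z(p,\tau)\le\frac\kappa{\tau+|p|},\qquad\varphi(0,\tau)\le-\kappa\log\tau+O(1).\tag{13}$$

The unit ellipsoid of the local norm lies in $T$, so $\varphi_{pp}\le1$. By $N$-regularity, $\partial_p^N\varphi$ is bounded.

Suppose that (i) is false, and put $\xi=\omega-1>N/(N-1)$. Fix $p_0=\alpha/2$ and $\eta=\alpha/(2\sqrt\kappa)$. For $|p|\le p_0$ and large $\tau$, take the point $(u,z)$ with coordinates $(p,\tau)$, and set

$$\mu=1/\tau,\qquad t_1=\kappa\mu,\qquad t_2=(1+\eta)\kappa\mu.$$

Then $\delta^2=p^2\varphi_{pp}+\kappa\eta^2\le\alpha^2$. By assumption, some feasible point $y^+=y+\theta d+\theta'd'$ has gap $O(\mu^\omega)$. Its coordinates $z^+,t_1^+,t_2^+$ are nonnegative, so each is $O(\mu^\omega)$. Direct calculation gives

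$$t_1^+=(1-\theta)t_1,\qquad t_2^+=(1-\theta-\eta\theta')t_2.$$

Thus $1-\theta$ and $\theta'$ are $O(\mu^\xi)$. The local norms of $d$ and $d'$ are bounded, so $d_z$ and $d_z'$ are $O(z)=O(\mu)$. It follows that

$$z+d_z=z^++(1-\theta)d_z-\theta'd_z'=O(\mu^\omega).$$

Let $\mathcal D=p\,\partial_p+\tau\,\partial_\tau$. Since $d=H^{-1}g$, we have $d_z=\mathcal Dz$. We have therefore shown that

$$z+\mathcal Dz=O(\tau^{-1-\xi})\quad\text{uniformly for }|p|\le p_0.\tag{14}$$

To see that (13) and (14) are incompatible, define

$$\begin{aligned}\chi(p,\tau)&=\varphi(p,\tau)-\varphi(p,2\tau)-\kappa\log2\\&=\int_\tau^{2\tau}z(p,x)\,dx-\kappa\log2.\end{aligned}$$

The first inequality in (13) gives, for $\tau\ge|p|$,

$$\chi(p,\tau)\le\kappa\log\frac{2\tau+|p|}{2\tau+2|p|}\le-\frac{\kappa|p|}{4\tau}.\tag{15}$$

By (14), $\mathcal D\chi=\int_\tau^{2\tau}(z+\mathcal Dz)(p,x)\,dx=O(\tau^{-\xi})$. Integrating along a ray through the origin of the $(p,\tau)$-plane gives

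$$\chi(p,\tau)=\chi(p\sigma/\tau,\sigma)+O(\sigma^{-\xi}),\tag{16}$$

uniformly for $|p|\le p_0$, large $\sigma$, and $\tau\ge\sigma$.

In particular, $\chi(0,\tau)$ tends to a limit, which is nonpositive by (15). The sums $\sum_{i<k}\chi(0,2^i)$ telescope, and they are bounded below by the second inequality in (13). The limit is therefore zero, and $\chi(0,\tau)=O(\tau^{-\xi})$.

In (16), choose $\sigma=\tau^{N/(N+\xi)}$. Then

$$\sigma^{-\xi}=(\sigma/\tau)^N=\tau^{-\gamma},\qquad\text{where}\quad\gamma=\frac{N\xi}{N+\xi}\in(1,\xi).$$

The function $\chi(\cdot,\sigma)$ is even, has a uniformly bounded $N$th derivative, and is $O(\sigma^{-\xi})$ at zero. Taylor's theorem gives

$$\chi(p,\tau)=W_\tau(p)+O(\tau^{-\gamma})\qquad(|p|\le p_0),\tag{17}$$

where $W_\tau$ is a polynomial of degree less than $N$ with no constant or linear term. By equivalence of norms, there is a constant $C_*\ge1$ such that all such polynomials satisfy

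$$\max_{|p|\le p_0/\Lambda}|W(p)|\le C_*\Lambda^{-2}\max_{|p|\le p_0}|W(p)|\qquad(\Lambda\ge1).$$

Let $S(\tau)=\tau\max_{|p|\le p_0}|\chi(p,\tau)|$, and take $\Lambda=2C_*$. By (16), $\chi(p,\Lambda\tau)=\chi(p/\Lambda,\tau)+O(\tau^{-\xi})$. Combining this with (17), we obtain

$$S(\Lambda\tau)\le\tfrac12S(\tau)+O(\tau^{1-\gamma}).$$

Since $\gamma>1$, it follows that $S(\Lambda^i\tau)\to0$ as $i\to\infty$. But (15) gives $S(\tau)\ge\kappa p_0/4$ for all large $\tau$. This contradiction proves (i).

Part (ii) follows from (i) and $\Gamma(y)\le2\nu\mu$. For (iii), the entropic barrier of $\Pi$ is that of $T$ minus $\log t_1t_2$, up to a constant. It thus has the expansion of Lemma 2(a), and Lemma 3 applies. ∎

## 5. Further Remarks

Some hypothesis on the barrier is needed in Theorem 3. Let $F$ be the logarithmic barrier of $T$, and let $F_0=-\log z-\log(1-u^2)$. Take a smooth cutoff $\zeta$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$, and set

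$$\tilde F=F-\zeta(u)\zeta(z/\epsilon)(F-F_0).$$

Near the origin, $F-F_0$ is $z$ times a smooth function. The first three derivatives of the perturbation are therefore $O(\epsilon)$ in the local norm, and $2\tilde F$ is a self-concordant barrier for small $\epsilon$. It has $r=0$ near the end of the central path, so the Algorithm terminates on (4). After adding $-2\log t_1t_2$, it also terminates on (11). This barrier, however, was built from knowledge of the optimal face.

Theorem 3 concerns estimates that hold throughout a neighborhood, which is the form that the quadratic convergence proofs take. It does not exclude a faster individual sequence, and it does not cover predictors that use additional linear systems. The Lewis weight barrier depends on the description of $P$ and is covered by Theorem 1(iii) instead. We do not know whether $5/2$ can be lowered to $2$ without bounds on the higher derivatives.

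All our results count iterations in exact arithmetic. The derivatives of the Lewis weight barrier can be approximated to high accuracy in polynomial time [5], but no comparable method is known for the entropic barrier. Also, once $\Gamma_k<\Delta$, any vertex at least as good as $y_k$ is optimal. As in [19], the local rates describe what the iteration achieves without such a rounding step.
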